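# Sharp Relative-Error Bounds for Kernel Clustering and PCA with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features are a standard way to scale kernel methods. It has been open for which kernels, and in what number, they preserve the costs of kernel $k$-means and kernel PCA up to relative error on arbitrary data. For integrable shift-invariant kernels, we prove that a data-independent number of features suffices for $k$-means exactly when the kernel is twice differentiable, and for rank-$k$ PCA exactly when it is $2k$ times differentiable. For every scale mixture of Gaussian kernels, we determine the worst-case $k$-means error up to a kernel-dependent constant: the Gaussian kernel needs $\Theta(\varepsilon^{-2}\log k)$ features, and the Matérn-3/2 kernel needs $\Theta(\varepsilon^{-3}\log^3k)$. For Gaussian kernel PCA the answer is $e^{\Theta(k)}\varepsilon^{-2}$, with no dependence on the size, dimension or radius of the data.

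## 1. Introduction

Kernel $k$-means and kernel PCA are basic tools for finding nonlinear structure in data. Both work with an $n\times n$ Gram matrix, which is too large to form for many datasets. Random Fourier features (RFF) replace the kernel by an explicit low-dimensional map that is drawn before the data are seen (Rahimi & Recht, 2007).

The effect of this replacement on the objective is only partly understood. The classical guarantees are additive and grow with $n$ (Chitta et al., 2012; Ghashami et al., 2016), so they say little when the optimal cost is small. Relative guarantees can be derived from spectral approximation at a regularization level $\lambda$, but the known bound then asks for about $n/\lambda$ features (Avron et al., 2017). Erdélyi et al. (2020) remove this dependence for one-dimensional data by changing the frequency distribution. Recent work also studies embeddings of Gaussian and scale-mixture kernels for data on a manifold (Dutta & Dutta, 2026; arXiv:2612.50511).

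Closest to our work is that of Cheng et al. (2023), who build on Chen & Phillips (2017) and Makarychev et al. (2019). They show that $O(\varepsilon^{-2}\log^3(k/\varepsilon))$ features preserve all $k$-means costs when the kernel is analytic, and that RFF fail to preserve distances for the Laplacian kernel. This leaves three questions. What happens between these cases, where the Matérn family lies? What is the right number of features? Does any data-independent number suffice for kernel PCA?

We answer these questions by reducing them to the behavior of exponential sums with few terms. Sums of two terms govern $k$-means, however large $k$ is, while sums of $k+1$ terms govern PCA. Our contributions are as follows.

*1. In Section 3 we determine the worst-case error of RFF $k$-means for every radial kernel.* One formula bounds the error from both sides. It gives the optimal number of features for Gaussian, rational quadratic and Matérn kernels. A simple reweighting then attains the Gaussian rate for every twice differentiable radial kernel.

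*2. In Section 4 we give data-independent bounds for kernel PCA.* To our knowledge these are the first for plain RFF. For the Gaussian kernel, $e^{\Theta(k)}\varepsilon^{-2}$ features are necessary and sufficient, and no unbiased reweighting avoids the exponential in high dimension. The same order holds for the spectral approximation used in ridge regression, with the statistical dimension in place of $k$.

*3. In Section 5 we characterize the kernels that admit such guarantees.* The differentiability thresholds hold for all integrable shift-invariant kernels.

## 2. Background

We first fix the two objectives and the measure of error. The symbols $c,C$ denote positive absolute constants that may change from line to line, and $q=\max\{2,\log k\}$.

### 2.1. Kernel $k$-means and kernel PCA

Let $K(x-y)=\mathbb E\,e^{\mathrm i\omega^\top(x-y)}$ be a kernel on $\mathbb R^N$, where the random frequency $\omega$ is symmetric. We represent $x$ by the function $\phi_x(\omega)=e^{\mathrm i\omega^\top x}$. The real span of these functions carries the inner product $\langle f,h\rangle=\mathbb E\operatorname{Re}(f\bar h)(\omega)$, for which $\langle\phi_x,\phi_y\rangle=K(x-y)$.

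For a dataset $X=(x_1,\dots,x_n)$, write $\phi_i=\phi_{x_i}$ and let $\mathbf K$ be the Gram matrix. The cost of an orthogonal projector $P$ on $\mathbb R^n$ is
$$\operatorname{cost}(P)=\operatorname{tr}\big((I-P)\mathbf K\big)=\sum_i\Big\|\phi_i-\sum_lP_{il}\phi_l\Big\|^2 .$$
Kernel PCA, in its uncentered form, minimizes this cost over projectors of rank at most $k$. Kernel $k$-means minimizes it over partitions into at most $k$ clusters. There $P_{il}=1/|J|$ if $i$ and $l$ lie in the same cluster $J$, and $P_{il}=0$ otherwise. In either problem, $\mathrm{OPT}$ denotes the minimum.

We call $K$ *radial* if
$$K(x)=\mathbb E\,e^{-S\|x\|^2/2}$$
for a random scale $S\ge0$ that is not identically zero. These are exactly the normalized, continuous, nonconstant functions of distance that are positive definite in every dimension (Schoenberg, 1938). For such a kernel, $\omega=\sqrt S\,g$ with $g$ an independent standard Gaussian vector.

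### 2.2. Random Fourier features (RFF)

RFF draws independent copies $\omega_1,\dots,\omega_d$ of $\omega$ and maps $x$ to $d^{-1/2}(\cos\omega_m^\top x,\ \sin\omega_m^\top x)_{m\le d}$. Let $\widehat{\mathbf K}$ and $\widehat{\operatorname{cost}}$ be the resulting Gram matrix and cost. The error is described by the symmetric bilinear form
$$\mathcal E(f,h)=\frac1d\sum_{m=1}^d\operatorname{Re}(f\bar h)(\omega_m)-\langle f,h\rangle .$$
We define the *distortion* as
$$\Delta=\sup_P\frac{\big|\sum_{i,l}(I-P)_{il}\,\mathcal E(\phi_i,\phi_l)\big|}{\operatorname{cost}(P)}=\sup_P\bigg|\frac{\widehat{\operatorname{cost}}(P)}{\operatorname{cost}(P)}-1\bigg|. \tag{1}$$
The supremum runs over partitions for $\Delta_{\rm means}$, and over projectors of rank at most $k$ for $\Delta_{\rm pca}$. Projectors of zero cost are omitted. For all kernels considered here, an exponential sum of norm zero vanishes identically, so their approximate cost is also zero. The first expression in (1) makes sense for any symmetric bilinear form, and we will use it in that generality.

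If $\Delta\le\varepsilon$, an approximation algorithm run on the features loses at most a factor $(1+\varepsilon)/(1-\varepsilon)$ on the original problem. The worst-case errors are
$$\mathcal D_{\rm means}=\sup_X\mathbb E\Delta_{\rm means},\qquad \mathcal D_{\rm pca}=\sup_X\mathbb E\Delta_{\rm pca}.$$
These suprema cover all $n$ and, for radial kernels, all $N$.

For a radial kernel, write $\omega_m=\sqrt{S_m}\,g_m$. Given an integer $r\ge1$ with $\mathbb ES^r<\infty$, set
$$Y_m=\frac{S_m^r}{\mathbb ES^r},\qquad Y=(Y_1,\dots,Y_d),\qquad \kappa_r=\mathbb E\min\{1,Y_1\}\in(0,1]. \tag{2}$$
Rescaling $S$ is the same as rescaling the data, so in the proofs we assume $\mathbb ES^r=1$.

## 3. The approximation quality of RFF $k$-means

Our first theorem expresses the worst-case error through two norms of the sampled scales.

**Theorem 3.1.** *Let $K$ be radial with $\mathbb ES<\infty$. Take $r=1$ in (2) and put $G_t=(\sqrt t\,\|Y\|_2+t\|Y\|_\infty)/d$. For all $d,k\ge1$,*
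$$c\,\mathbb EG_q\ \le\ \mathcal D_{\rm means}\ \le\ \frac C{\kappa_1}\,\mathbb EG_q .$$
*If $\mathbb ES=\infty$, then $\mathcal D_{\rm means}\ge1$ for every $d$.*

The formula is easy to evaluate. The Gaussian kernel has constant $S$. The rational quadratic kernel has Gamma-distributed $S$, so $\mathbb E\|Y\|_2\asymp\sqrt d$ and $\mathbb E\|Y\|_\infty\asymp\log(2d)$.

The Matérn kernel of smoothness $\nu$ has an inverse Gamma scale, with tail of order $s^{-\nu}$. For $\nu>1$, truncation at $d^{1/\nu}$ gives the standard estimates $\mathbb E\|Y\|_\infty\asymp d^{1/\nu}$ and $\mathbb E\|Y\|_2\asymp d^{1/\min\{\nu,2\}}$, except that the latter is $\sqrt{d\log(2d)}$ at $\nu=2$. The least $d$ with $\mathcal D_{\rm means}\le\varepsilon$ is therefore of the following order, for small $\varepsilon$ and with constants depending on the kernel.

| Kernel | Number of features |
|---|---|
| Gaussian | $q/\varepsilon^2$ |
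| Rational quadratic | $q/\varepsilon^2+(q\log q)/\varepsilon$ |
| Matérn, $\nu>1$, $\nu\neq2$ | $q/\varepsilon^2+(q/\varepsilon)^{\nu/(\nu-1)}$ |
| Matérn, $\nu=2$ | $q\,(q+\log(1/\varepsilon))/\varepsilon^2$ |
| Matérn, $\nu\le1$ | no finite number |

For the Gaussian kernel, the proof also gives the optimal dependence on the failure probability.

**Corollary 3.1.** *For the Gaussian kernel and $\varepsilon,\delta\le c$, the number of features needed to ensure $\Pr(\Delta_{\rm means}>\varepsilon)\le\delta$ on every dataset is $\Theta(\varepsilon^{-2}\log(k/\delta))$.*

### 3.1. From sparse sums to partitions

We begin by removing the supremum over partitions. Let $\mathcal A_r$ be the set of unit-norm real combinations of at most $r+1$ functions $\phi_x$.

**Definition 3.1.** A random symmetric bilinear form $\mathcal E$ is *$(r,p,\eta)$-accurate* if $\|\mathcal E(u,v)\|_{L^p}\le\eta$ for every fixed $u,v\in\mathcal A_r$.

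Following Cohen et al. (2015), we split each point into a structured part and a residual. If $\phi_i=a_i+\rho_iu_i$ and $b_i=\sum_l(I-P)_{il}a_l$, then the sum in the numerator of (1) equals
$$\sum_i\mathcal E(b_i,b_i)+2\sum_i\rho_i\mathcal E(b_i,u_i)+\sum_i\rho_i^2\mathcal E(u_i,u_i)-\sum_{i,l}P_{il}\rho_i\rho_l\,\mathcal E(u_i,u_l). \tag{3}$$

**Lemma 3.1.** *If $\mathcal E$ is $(1,p,\eta)$-accurate and $p\ge q$, then $\|\Delta_{\rm means}\|_{L^p}\le C\eta$ for every dataset.*

*Proof.* Replacing the centroid of a cluster by a uniformly random member doubles its expected cost. We may thus fix at most $k$ centers among the $\phi_i$, and assign to each $i$ a center $a_i$, so that
$$\rho_i=\|\phi_i-a_i\|,\qquad \sigma^2=\sum_i\rho_i^2\le2\,\mathrm{OPT}.$$
Write $\phi_i=a_i+\rho_iu_i$ with $u_i\in\mathcal A_1$, and choose a probability vector $\mu$ with $\rho_i^2=\sigma^2\mu_i$. Let $\mathcal U\subset\mathcal A_1$ consist of the normalized differences of distinct centers, so that $|\mathcal U|+1\le k^2$. Define
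$$\alpha=\max_{v\in\mathcal U}|\mathcal E(v,v)|,\qquad \beta^2=\sum_i\mu_i\max_{v\in\mathcal U\cup\{u_i\}}\mathcal E(v,u_i)^2,\qquad \gamma^p=\sum_{i,l}\mu_i\mu_l|\mathcal E(u_i,u_l)|^p,$$
with $\alpha=0$ if $\mathcal U$ is empty. None of these variables depends on a partition. Bounding maxima by sums of $p$-th powers, and using Jensen's inequality for $\beta$, shows that each has $L^p$ norm at most $k^{2/p}\eta\le e^2\eta$.

Now take any partition and put
$$T^2=\sum_i\|b_i\|^2=\tfrac12\sum_{i,l}P_{il}\|a_i-a_l\|^2 .$$
The triangle inequality gives $T\le\sqrt{\operatorname{cost}(P)}+\sigma$.

The first term of (3) equals $\frac12\sum_{i,l}P_{il}\mathcal E(a_i-a_l,a_i-a_l)$, so it is at most $\alpha T^2$ in absolute value. Since $b_i=\sum_lP_{il}(a_i-a_l)$, Cauchy–Schwarz bounds the second term by $2\sqrt2\,\beta\sigma T$. The third is at most $\beta\sigma^2$.

For the fourth term, note that $\sum_{i,l\in J}P_{il}^2=1$ on each cluster $J$. By Cauchy–Schwarz and Hölder, this cluster contributes at most
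$$\sigma^2\Big(\sum_{i,l\in J}\mu_i\mu_l\,\mathcal E(u_i,u_l)^2\Big)^{1/2}\le\sigma^2\mu(J)^{1-2/p}\gamma .$$
Concavity gives $\sum_J\mu(J)^{1-2/p}\le k^{2/p}\le e^2$. As $\sigma^2\le2\operatorname{cost}(P)$, we obtain $\Delta_{\rm means}\le C(\alpha+\beta+\gamma)$. ∎

### 3.2. Sampling sparse exponential sums

It remains to show that RFF is accurate. An element of $\mathcal A_r$ has very large coefficients when its points are close together, so we need a bound that does not involve the coefficients. Turán-type inequalities provide one. They were applied to one-dimensional kernel approximation by Erdélyi et al. (2020). We use the following version.

**Theorem 3.2 (Nazarov, 1993).** *Let $F(t)=\sum_{a=0}^rc_ae^{\mathrm i\lambda_at}$ with $c_a\in\mathbb C$ and $\lambda_a\in\mathbb R$. For every $Z\subset[0,1]$ of positive measure, $\sup_{[0,1]}|F|\le(C/|Z|)^r\sup_Z|F|$.*

On at least half of the interval $[1-\theta,1]$, the function $|F|^2$ is at most twice its average over that interval. Hence any exponential sum $u$ with at most $r+1$ terms satisfies, for all $\omega,y$ and $0<\theta\le1$,
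$$|u(\omega)|^2\le\Big(\frac C\theta\Big)^{2r}\frac1\theta\int_{1-\theta}^1\big|u((1-t)\omega+ty)\big|^2\,dt. \tag{4}$$
Averaging over $y$ yields a growth bound that is free of the ambient dimension.

**Lemma 3.2.** *Let $K$ be radial with $\mathbb ES^r=1$. For each $u\in\mathcal A_r$ there is an orthogonal projector $\Pi$ of rank at most $r$ such that, for all $\omega$,*
$$|u(\omega)|^2\le\frac{C^r}{\kappa_r}\Big(1+\frac{\|\Pi\omega\|^2}r\Big)^r .$$

*Proof.* Let $u$ involve the points $x_0,\dots,x_r$, and let $\Pi$ project onto the span of the differences $x_a-x_0$. The modulus $|u(\omega)|$ depends only on $\Pi\omega$, so we may work in this span.

Apply (4) with $\theta=(2+\|\omega\|/\sqrt r)^{-1}$ and $y\sim\mathcal N(0,I/2)$. For $t\in[1-\theta,1]$, the point $(1-t)\omega+ty$ is Gaussian. Its mean $b$ has norm at most $\sqrt r$, and its coordinate variance lies in $[1/8,1/2]$. Its density at $\xi$, divided by the standard Gaussian density, is therefore at most
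$$8^{r/2}\exp\big(\|\xi\|^2/2-\|\xi-b\|^2\big)\le8^{r/2}e^{\|b\|^2}\le C^r .$$
Taking the expectation in (4) gives
$$|u(\omega)|^2\le C^r(1+\|\omega\|^2/r)^r\,\mathbb E_g|u(g)|^2 .$$
This holds for every sum with at most $r+1$ terms on the span. Applying it to $u(\sqrt s\,\cdot)$ at the point $\omega/\sqrt s$, we get
$$\min\{1,s^r\}\,|u(\omega)|^2\le C^r(1+\|\omega\|^2/r)^r\,\mathbb E_g|u(\sqrt s\,g)|^2 .$$
Average over $s\sim S$ and use $\|u\|=1$. ∎

In particular, for $u,v\in\mathcal A_r$ and $s\ge0$,
$$|(u\bar v)(\sqrt s\,g)|\le\frac{C^r}{\kappa_r}(1+s)^r\,\Xi,\qquad \Xi=\Big(1+\frac{\|\Pi_ug\|^2}r\Big)^r+\Big(1+\frac{\|\Pi_vg\|^2}r\Big)^r. \tag{5}$$
Gaussian moment bounds give $\|\Xi\|_{L^2}\le C^r$. For $r=1$, the subexponential norm of $\Xi$ is at most $C$.

The factor $(1+S)^r$ may be heavy-tailed, but it is common to all pairs $u,v$. We therefore condition on the scales. The next lemma bounds the resulting bias for all pairs at once. Put $W_m=(1+S_m)^r$. Since $W_m\le2^r(1+Y_m)$, $\mathbb E\|Y\|_2\ge\sqrt d$ and $\mathbb E\|Y\|_\infty\ge1$, we have
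$$\mathbb E\|W\|_2\le2^{r+1}\mathbb E\|Y\|_2,\qquad \mathbb E\|W\|_\infty\le2^{r+1}\mathbb E\|Y\|_\infty. \tag{6}$$

**Lemma 3.3.** *The variable $B=\sup_{u,v\in\mathcal A_r}\big|\mathbb E[\mathcal E(u,v)\mid S_1,\dots,S_d]\big|$ satisfies*
$$\mathbb EB\le \frac{C^r}{\kappa_r}\,\frac{\mathbb E\|Y\|_2}{d}.$$

*Proof.* The function $F(s)=\mathbb E_g\operatorname{Re}(u\bar v)(\sqrt s\,g)$ is a real combination of at most $(r+1)^2$ exponentials $e^{-s\|x-x'\|^2/2}$. By (5), the function $h(s)=F(s)/(1+s)^r$ is bounded by $M=C^r/\kappa_r$.

The sign of $h'$ is that of $(1+s)F'-rF$. This is a sum of at most $(r+1)^2$ real exponentials with affine coefficients. By repeated use of Rolle's theorem, it either vanishes identically or has fewer than $2(r+1)^2$ real zeros. Thus $h$ has total variation at most $4(r+1)^2M$.

Symmetrization with independent random signs $\epsilon_m$ gives
$$\mathbb EB\le\frac2d\,\mathbb E\sup_h\Big|\sum_m\epsilon_mW_mh(S_m)\Big| .$$
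Condition on the scales and sort them. Summation by parts bounds the supremum by
$$\big(1+4(r+1)^2\big)M\,\max_j\Big|\sum_{m\le j}\epsilon_mW_m\Big| .$$
By Doob's inequality, the maximum has expectation at most $2\|W\|_2$. Now apply (6). ∎

*Proof of the upper bounds in Theorem 3.1 and Corollary 3.1.* Take $r=1$ and condition on the scales. By (5), the summands of $\mathcal E(u,v)$ are independent with subexponential norms at most $CW_m/\kappa_1$. Bernstein's inequality shows that, for $p\ge2$, the form $\mathcal E$ is conditionally $(1,p,\eta)$-accurate with
$$\eta=B+\frac C{\kappa_1d}\big(\sqrt p\,\|W\|_2+p\|W\|_\infty\big).$$
Apply Lemma 3.1 with $p=q$, and average over the scales using Lemma 3.3 and (6). This proves the upper bound of the theorem.

For the Gaussian kernel, $B=0$ and $\eta\le C(\sqrt{p/d}+p/d)$. Taking $p=\log(k/\delta)$ and applying Markov's inequality gives the upper bound of the corollary. ∎

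### 3.3. Tightness

As observed by Makarychev et al. (2019), partitions of $k+1$ points into $k$ clusters test individual distances. We shrink such a configuration to expose the largest scales.

*Proof of the lower bounds in Theorem 3.1 and Corollary 3.1.* Take the points $0,\tau e_1,\dots,\tau e_k$. For the partition that merges only $0$ and $\tau e_a$,
$$\frac{\widehat{\operatorname{cost}}}{\operatorname{cost}}=\frac{d^{-1}\sum_m\big(1-\cos(\tau\sqrt{S_m}\,g_{ma})\big)}{\mathbb E(1-e^{-\tau^2S/2})}.$$
Let $\tau\to0$. If $\mathbb ES=\infty$, this ratio tends to zero almost surely, and Fatou's lemma gives $\mathcal D_{\rm means}\ge1$. Otherwise it tends to $Z_a=d^{-1}\sum_mY_mg_{ma}^2$.

Condition on $Y$, so that the $Z_a$ are independent and identically distributed. The difference of the squares of two independent standard normals is twice a product of independent standard normals. Two copies $Z,Z'$ therefore satisfy
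$$Z-Z'\ \overset{\rm law}=\ \frac2d\,\zeta\,\Big(\sum_mY_m^2\xi_m^2\Big)^{1/2},$$
where $\zeta,\xi_1,\dots,\xi_d$ are independent standard normals.

Fix $t\ge0$ and let $m^*$ index the largest entry of $Y$. Consider the events
$$\Big\{\zeta^2\ge t,\ \sum_mY_m^2\xi_m^2\ge\tfrac12\|Y\|_2^2\Big\}\quad\text{and}\quad\big\{\zeta^2\ge t/2,\ \xi_{m^*}^2\ge t/2\big\}.$$
Each has probability at least $ce^{-t}$, by the Gaussian tail estimate and, for the first, the Paley–Zygmund inequality. On the first, $|Z-Z'|\ge\sqrt t\,\|Y\|_2/d$. On the second, $|Z-Z'|\ge t\|Y\|_\infty/d$.

It follows that $\Pr(|Z-Z'|\ge G_t/2\mid Y)\ge ce^{-t}$, and hence $\Pr(|Z-1|\ge G_t/4\mid Y)\ge ce^{-t}$. By independence,
$$\Pr\Big(\max_{a\le k}|Z_a-1|\ge G_t/4\ \Big|\ Y\Big)\ge c\min\{1,ke^{-t}\}. \tag{7}$$
Taking $t=q$ and using Fatou's lemma proves the theorem.

For the corollary, take $t=\log(k/\delta)-C$, so that the right side of (7) is at least $2\delta$. Since $G_t\ge\sqrt{t/d}$, a small enough $\tau$ gives distortion at least $\frac15\sqrt{t/d}$ with probability greater than $\delta$. ∎

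### 3.4. Practical aspects

The slow Matérn rates come from rare large scales, and importance sampling removes them. With $\mathbb ES=1$, draw $S_m$ from the law with density $(1+s)/2$ relative to that of $S$. Multiply the $m$-th pair of features by $\sqrt{2/(1+S_m)}$.

**Corollary 3.2.** *For every radial kernel with $\mathbb ES<\infty$ and $\varepsilon,\delta\le c$, these features satisfy $\Pr(\Delta_{\rm means}>\varepsilon)\le\delta$ once $d\ge C\kappa_1^{-2}\varepsilon^{-2}\log(k/\delta)$.*

*Proof.* The estimator is unbiased, and the weight cancels the factor $1+s$ in (5). By Bernstein's inequality, its error form is $\big(1,p,C(\sqrt{p/d}+p/d)/\kappa_1\big)$-accurate. Apply Lemma 3.1 with $p=\log(k/\delta)$, followed by Markov's inequality. ∎

For a Matérn kernel, this amounts to choosing the shape of the inverse Gamma law to be $\nu$ or $\nu-1$ by a fair coin.

## 4. The approximation quality of RFF PCA

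We now allow all projectors of rank at most $k$. Such a projector can isolate a $k$-th order finite difference of the feature map, which changes both the required smoothness and the dependence on $k$.

**Theorem 4.1.** *Let $K$ be radial with $\mathbb ES^k<\infty$, and take $r=k$ in (2). Then*
$$c\,\frac{\mathbb E\|Y\|_2}d\ \le\ \mathcal D_{\rm pca}\ \le\ \frac{C^k}{\kappa_k}\,\frac{\mathbb E\|Y\|_2}d .$$
*For the Gaussian kernel,*
$$c\min\Big\{1,\frac{e^{k/4}}{\sqrt d}\Big\}\ \le\ \mathcal D_{\rm pca}\ \le\ \frac{C^k}{\sqrt d}.$$
*If $\mathbb ES^k=\infty$, then $\mathcal D_{\rm pca}\ge1$ for every $d$.*

For $\varepsilon\le c$, the Gaussian kernel thus needs between $ce^{k/2}\varepsilon^{-2}$ and $C^k\varepsilon^{-2}$ features. For a Matérn kernel with $\nu$ and $k$ fixed, the order is $\varepsilon^{-2}$ when $\nu>2k$ and $\varepsilon^{-\nu/(\nu-k)}$ when $k<\nu<2k$. No finite number suffices when $\nu\le k$.

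### 4.1. Analysis

The counterpart of Lemma 3.1 uses volume sampling: any finite family of vectors contains at most $k$ members whose span has total squared residual at most $k+1$ times the optimal rank-$k$ cost (Deshpande et al., 2006).

**Lemma 4.1.** *If $\mathcal E$ is $(k,2,\eta)$-accurate, then $\mathbb E\Delta_{\rm pca}\le Ck^{3/2}\eta$ for every dataset.*

*Proof.* Let $V$ be the span supplied by volume sampling, and let $\mathcal U$ be an orthonormal basis of it. Write $\phi_i=a_i+\rho_iu_i$, where $a_i$ is the projection of $\phi_i$ onto $V$ and $\rho_i=\|\phi_i-a_i\|$. Both $u_i$ and the elements of $\mathcal U$ belong to $\mathcal A_k$, and $\sigma^2=\sum_i\rho_i^2\le(k+1)\mathrm{OPT}$. With $\mu$ as before, define
$$\alpha^2=\sum_{v,v'\in\mathcal U}\mathcal E(v,v')^2,\qquad \beta^2=\sum_i\mu_i\sum_{v\in\mathcal U\cup\{u_i\}}\mathcal E(v,u_i)^2,\qquad \gamma^2=\sum_{i,l}\mu_i\mu_l\,\mathcal E(u_i,u_l)^2 .$$
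Accuracy gives $\mathbb E\alpha\le k\eta$, $\mathbb E\beta\le\sqrt{k+1}\,\eta$ and $\mathbb E\gamma\le\eta$.

For any $P$, the vector $b_i$ is the projection of $\sum_l(I-P)_{il}\phi_l$ onto $V$. Hence $T^2=\sum_i\|b_i\|^2\le\operatorname{cost}(P)$. Using Cauchy–Schwarz and $\|P\|_F\le\sqrt k$, the absolute value of (3) is at most
$$\alpha T^2+2\beta\sigma T+\beta\sigma^2+\sqrt k\,\gamma\sigma^2 .$$
Therefore $\Delta_{\rm pca}\le\alpha+Ck\beta+Ck^{3/2}\gamma$, and the claim follows. ∎

*Proof of Theorem 4.1.* Condition on the scales. By (5) and independence, $\mathcal E$ is $(k,2,\eta)$-accurate with $\eta=B+C^k\|W\|_2/(\kappa_kd)$. Lemmas 4.1 and 3.3, together with (6), give both upper bounds.

For the lower bounds, take the $k+1$ points $0,\tau e_1,\dots,k\tau e_1$. Let $P$ project onto the orthogonal complement of the coefficient vector of $(z-1)^k$. Writing $\omega_{m1}$ for the first coordinate of $\omega_m$,
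$$\frac{\widehat{\operatorname{cost}}(P)}{\operatorname{cost}(P)}=\frac{d^{-1}\sum_m|e^{\mathrm i\tau\omega_{m1}}-1|^{2k}}{\mathbb E|e^{\mathrm i\tau\omega_{11}}-1|^{2k}}. \tag{8}$$
Divide numerator and denominator by $\tau^{2k}$ and let $\tau\to0$. If $\mathbb ES^k=\infty$, the denominator diverges by Fatou's lemma, so the ratio tends to zero and $\mathcal D_{\rm pca}\ge1$.

Otherwise, dominated convergence gives the limit $Z=d^{-1}\sum_mY_mU_m$, where $U_m=g_{m1}^{2k}/\mathbb Eg_{m1}^{2k}$. Let $Z'$ use the same $Y$ and independent copies $U_m'$. By Fatou's lemma and Khintchine's inequality,
$$\mathcal D_{\rm pca}\ge\mathbb E|Z-1|\ge\tfrac12\mathbb E|Z-Z'|\ge\frac cd\,\mathbb E\Big(\sum_mY_m^2(U_m-U_m')^2\Big)^{1/2}. \tag{9}$$
Since $\Pr(U_1\le1/2)\ge1/2$, we have $\mathbb E|U_1-U_1'|\ge\mathbb E|U_1-1|\ge1/4$. Jensen's inequality in (9) now yields $\mathcal D_{\rm pca}\ge c\,\mathbb E\|Y\|_2/d$.

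For the Gaussian kernel, $Y_m=1$. Let $A_m$ be the event that $g_{m1}^2\ge k$ and $g_{m1}'^2\le1/2$. Its probability $\varrho$ is at most $e^{-k/2}$, and on it $U_m-U_m'\ge U_m/2$. Moreover,
$$\mathbb E[U_m\mathbf 1_{A_m}]\ge\tfrac12\Pr(\chi^2_{2k+1}\ge k)\ge c .$$
Condition on which of the events $A_m$ occur and apply Jensen's inequality in (9). This gives
$$\mathcal D_{\rm pca}\ge\frac c{d\varrho}\,\mathbb E\sqrt{\operatorname{Bin}(d,\varrho)}\ge c\min\{1,(d\varrho)^{-1/2}\},$$
as required. ∎

### 4.2. The exponential dependence on the rank

Large distortion does not by itself mean that the computed principal components are poor. The next result shows that they can be.

**Theorem 4.2.** *For the Gaussian kernel and $d>k$, there are $k+1$ points on a line such that, with probability at least $0.8$, the minimizer $\widehat P$ of $\widehat{\operatorname{cost}}$ satisfies*
$$\operatorname{cost}(\widehat P)\ge\frac{c\,2^k}{d\sqrt{k+\log d}}\ \mathrm{OPT}.$$

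*Proof.* Use the points $0,\tau,\dots,k\tau$. Every rank-$k$ projector has the form $I-vv^\top/\|v\|^2$. Parametrize $v$ by a real polynomial $f$ of degree at most $k$, through $\sum_av_az^a=\tau^kf((z-1)/\tau)$. Let $f_k$ be the coefficient of degree $k$. As $\tau\to0$, the following quadratic forms in $f$ converge:
$$\|v\|^2\to\binom{2k}kf_k^2,\qquad \frac{v^\top\mathbf Kv}{\tau^{2k}}\to\mathbb E|f(\mathrm ig)|^2,\qquad \frac{v^\top\widehat{\mathbf K}v}{\tau^{2k}}\to\frac1d\sum_m|f(\mathrm i\omega_m)|^2 .$$
The last limit is almost surely positive definite because $d>k$. The polynomial of $\widehat P$ maximizes the ratio of the first form to the last. After rescaling, it therefore converges to the unique monic minimizer of the last limit.

This minimizer satisfies $f(\mathrm i\omega)=\mathrm i^k\pi(\omega)$, where $\pi$ is the monic orthogonal polynomial of degree $k$ for the uniform measure on $\{\pm\omega_m\}$. Indeed, $\pi$ has the least norm among all monic complex polynomials of degree $k$, and its parity makes $f$ real. Using the monic Hermite polynomial, of squared norm $k!$, to bound $\mathrm{OPT}$, we obtain
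$$\liminf_{\tau\to0}\frac{\operatorname{cost}(\widehat P)}{\mathrm{OPT}}\ge\frac{\mathbb E_g\pi(g)^2}{k!}.$$

With probability at least $0.9$, all $|\omega_m|$ are at most $R=\sqrt{2\log(10d)}$. The zeros of $\pi$ are then symmetric and lie in $[-R,R]$, so $\pi(\omega)^2\ge(\omega^2-R^2)_+^k$. By Jensen's inequality for the $\chi^2_{2k+2}$ law,
$$\mathbb E(g^2-R^2)_+^k=\int_0^\infty\frac{y^ke^{-(y+R^2)/2}}{\sqrt{2\pi(y+R^2)}}\,dy\ \ge\ \frac{c\,2^k\,k!}{d\sqrt{2k+2+R^2}} .$$
A sufficiently small $\tau$ proves the claim. ∎

Reweighting repaired the rates of Section 3, and it is effective for one-dimensional data (Erdélyi et al., 2020). It cannot remove the exponential once the dimension reaches $k$.

**Theorem 4.3.** *Let $K$ be radial with $\mathbb ES^k<\infty$, and let $N\ge k$. Let frequencies $\omega_m\in\mathbb R^N$ and weights $w_m\ge0$ have any data-independent joint law with $\mathbb E\sum_{m\le d}w_m\cos(\omega_m^\top x)=K(x)$ for all $x$. If $d\le e^{k/200}/20$, then on some dataset the weighted features have $\Delta_{\rm pca}\ge1/2$ with probability at least $1/2$.*

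*Proof.* Place the dataset of (8) along a uniformly random unit vector $e$. As $\tau\to0$, the cost ratio tends to
$$Z=\frac{\sum_mw_m(\omega_m^\top e)^{2k}}{(2k-1)!!\;\mathbb ES^k}.$$
By the spherical cap bound, with probability at least $1-2de^{-k/200}\ge0.9$ we have $(\omega_m^\top e)^2\le k\|\omega_m\|^2/(100N)$ for all $m$. Uniqueness of Fourier transforms gives
$$\mathbb E\sum_mw_m\|\omega_m\|^{2k}=\mathbb ES^k\,\mathbb E\|g\|^{2k}\le(3N)^k\,\mathbb ES^k .$$
On the event above, $Z$ is thus dominated by a variable of mean at most $(3k/100)^k/k!<0.09$. Markov's inequality yields $\Pr(Z\le1/4)\ge0.9-0.36>1/2$. Fix a direction for which this holds, and take $\tau$ small. ∎

### 4.3. Kernel ridge regression

The same analysis bounds the spectral error studied by Avron et al. (2017),
$$\Delta_\lambda=\sup_{y\ne0}\frac{|y^\top(\widehat{\mathbf K}-\mathbf K)y|}{y^\top(\mathbf K+\lambda I)y},$$
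in terms of the statistical dimension $s_\lambda=\operatorname{tr}\big(\mathbf K(\mathbf K+\lambda I)^{-1}\big)$ alone.

**Corollary 4.1.** *For the Gaussian kernel and an integer $s\ge2$, the supremum of $\mathbb E\Delta_\lambda$ over all datasets and all $\lambda>0$ with $s_\lambda\le s$ lies between $c\min\{1,e^{s/4}/\sqrt d\}$ and $C^s/\sqrt d$.*

*Proof.* Put $k=2s$. At most $k$ eigenvalues of $\mathbf K$ exceed $\lambda$, and the others sum to at most $2\lambda s_\lambda$. In the proof of Lemma 4.1 we therefore have $\sigma^2\le k(k+1)\lambda$. For $a=\sum_iy_ia_i$ we have $\|a\|^2\le y^\top\mathbf Ky$, and
$$|y^\top(\widehat{\mathbf K}-\mathbf K)y|\le\alpha\|a\|^2+2\beta\sigma\|a\|\|y\|+\gamma\sigma^2\|y\|^2 .$$
Hence $\Delta_\lambda\le\alpha+Ck\beta+Ck^2\gamma$. The upper bound follows with $\eta=C^k/\sqrt d$. For the lower bound, use the $s$ points of (8) with $k=s-1$ and let $\lambda\to0$. ∎

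## 5. General shift-invariant kernels

Radial symmetry gave us dimension-free rates, but the thresholds do not rely on it. Recall that $\mathbb E\|\omega\|^{2r}<\infty$ if and only if $K$ is $2r$ times continuously differentiable.

**Theorem 5.1.** *Let $K$ be an integrable shift-invariant kernel on $\mathbb R^N$, and fix $k\ge1$. As $d\to\infty$,*
$$\mathcal D_{\rm means}\to0\iff\mathbb E\|\omega\|^2<\infty,\qquad \mathcal D_{\rm pca}\to0\iff\mathbb E\|\omega\|^{2k}<\infty .$$
*When the relevant moment is infinite, the error is at least $1$ for every $d$.*

*Proof.* Put $r=1$ for $k$-means and $r=k$ for PCA. Suppose that some coordinate of $\omega$ has infinite moment of order $2r$. Place $k+1$ points with spacing $\tau$ on that axis. For PCA use the projector of (8), and for $k$-means merge two adjacent points. In both cases the cost ratio tends to zero with $\tau$, as in (8).

Now suppose that the moment is finite. Since $K$ is integrable, $\omega$ has a continuous density, which is bounded away from zero on some ball. Apply (4) with $y$ uniform on the concentric ball of half the radius, and with $\theta=c_K/(1+\|\omega\|)$ for a small enough $c_K$. For each $t\in[1-\theta,1]$, the point $(1-t)\omega+ty$ is uniform on a ball that lies inside the original one and has at least a quarter of its radius. Therefore
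$$|u(\omega)|^2\le H(\omega):=C_{K,r}(1+\|\omega\|)^{2r}\qquad\text{for all }u\in\mathcal A_r,$$
and $\mathbb EH<\infty$.

Fix $L>0$. Split $\mathcal E=\mathcal E'+\mathcal E''$ by restricting both the empirical and the true average to $\{H\le L\}$ and to $\{H>L\}$, respectively. By Hoeffding's inequality, $\mathcal E'$ is $(r,q,CL\sqrt{q/d})$-accurate. For all $u,v\in\mathcal A_r$,
$$|\mathcal E''(u,v)|\le\frac1d\sum_m(H\mathbf 1_{H>L})(\omega_m)+\mathbb E[H\mathbf 1_{H>L}].$$
Apply Lemma 3.1 or Lemma 4.1 to $\mathcal E'$, and separately to each realization of $\mathcal E''$. Distortion is subadditive in the form, so the worst-case error is at most
$$Ck^{3/2}\big(L\sqrt{q/d}+\mathbb E[H\mathbf 1_{H>L}]\big).$$
Let $d\to\infty$ and then $L\to\infty$. ∎

## 6. Conclusion and Future Work

We determined when a fixed number of random Fourier features preserves kernel $k$-means and kernel PCA costs on all datasets. For radial kernels we obtained matching rates for $k$-means, and matching rates in $d$ for PCA. Although the two problems share an objective, the Gaussian kernel needs logarithmically many features in $k$ for the first and exponentially many for the second.

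Several questions remain. We have not identified the base of the exponential in Theorem 4.1, and we treat only squared costs, which leaves the sharp rates for kernel $k$-median open. Our lower bounds also use tightly packed points whose optimal cost is very small. It would be useful to know the exact trade-off when $\mathrm{OPT}/n$ is bounded below.
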